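# How Accurately Must Barrier Boosting Solve Its Subproblems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression algorithm ε-Boost takes greedy steps with exact line search on an exponential barrier objective. It lowers the barrier parameter $\beta_k$ once the gradient is below a tolerance $\delta_k$. We study it with no norm bound on the coefficients, for hypotheses with absolute values in $[\kappa,1]$, where $0<\kappa<1$. If $\beta_k$ decreases at least geometrically and $\delta_k$ is non-increasing, it converges for all distributions with bounded labels and all such hypothesis classes if and only if $\sum_k\beta_k\ln(1/\beta_k)\ln(1/\delta_k)=\infty$. Thus no tolerance polynomial in $\beta_k$ suffices. For fixed $\beta$, the worst-case number of rounds needed to come within a small constant of a combination of bounded norm is $\exp(\Theta(1/(\beta\ln(1/\beta))))$. With the logarithmic barrier this number is polynomial in $1/\beta$.

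## 1 Introduction

Rätsch, Warmuth, Mika, Onoda, Lemm and Müller [13] interpreted Boosting as barrier optimization and derived the regression algorithm ε-Boost from this view. Their convergence theorem rests on the principle, going back to [4], that barrier subproblems need only be solved roughly: $\beta$ may be lowered as soon as the gradient is smaller than $\beta$. The theorem concerns a finite sample and a finite hypothesis class, and gives no rate. Boosting guarantees are most useful when they do not depend on these two sizes, so it is natural to ask how much of the principle survives without them.

We answer this for coefficients without a norm bound, bounded labels, and hypotheses with $\kappa\le|h|\le1$. Put $\lambda(\beta)=\beta\ln(1/\beta)$. There are three contributions.

(a) For fixed $\beta$, reaching a small constant accuracy against a combination of bounded norm takes $\exp(\Theta(1/\lambda(\beta)))$ rounds in the worst case over all problem sizes (Theorem 6).

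(b) For barrier parameters that decrease at least geometrically and non-increasing tolerances, convergence on all problems is equivalent to $\sum_k\lambda(\beta_k)\ln(1/\delta_k)=\infty$ (Theorem 7). The schedule of [13] violates this condition. It can need $\Omega(\sqrt{N/\ln N})$ rounds for constant accuracy on $N$ examples, even if the labels are a bounded combination of two hypotheses (Corollary 8).

(c) With the Log-Barrier in place of the Exp-Barrier, $O(\beta^{-5})$ rounds and the tolerance $\beta^2$ suffice (Theorem 9).

The upper bounds hold for all $\kappa\in(0,1]$ and for approximate base learners. The lower bounds hold for every $\kappa<1$, with an exact base learner and no ties. They therefore cover hypotheses arbitrarily close to binary ones, but not exactly binary ones.

Earlier guarantees that are independent of the problem size mostly restrict the steps [14, 2] or impose curvature conditions [3, 7]. With exact line search, polynomial bounds are known for the squared loss [6] and for AdaBoost [11]. The closest lower bounds concern the squared loss [10, 9] and are polynomial as well. Greedy steps can fail on non-smooth losses [8], whereas all our subproblems are smooth and each would eventually be solved. Infinite hypothesis classes on a finite sample are treated in [12]. We know of no published sharp condition on the tolerances, nor of an exponential separation between the two barriers in Boosting.

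We borrow several ideas. Comparing the gain of a step with the growth of the coefficient norm is standard for greedy algorithms [6, 7, 14]. Controlling third derivatives by second ones follows [1]. Prescribing a trajectory and taking its increments as the hypotheses follows [10, 9]. The new ingredients are a two-round inequality (Lemma 2) and a random process that matches it (Section 4).

## 2 Regression by Barrier Boosting

### 2.1 Problem definition

A *problem* consists of a probability measure $P$ on a set $\mathcal X$, a bounded label function $y$, a tube size $\varepsilon\ge0$, and a class $\mathcal H=-\mathcal H$ of measurable hypotheses with
$$\kappa\le|h(x)|\le1\qquad\text{for all }h\in\mathcal H,\ x\in\mathcal X. \tag{1}$$
A sample of size $N$ corresponds to the uniform measure on $N$ points. Binary hypotheses have $\kappa=1$. If a bias term is allowed, any class with values in $[-1,1]$ can be put into the form (1) without changing its span: use $\pm1$ and $\pm(2+h)/3$.

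For $f\in\operatorname{lin}(\mathcal H)$, let $\|f\|_1$ be the infimum of $\sum_j|\alpha_j|$ over all representations $f=\sum_j\alpha_jh_j$. The aim is to minimize
$$R(f)=\mathbb E\,\ell_0(y-f),\qquad \ell_0(r)=\max(0,|r|-\varepsilon).$$
We write $R^*$ for the infimum over $\operatorname{lin}(\mathcal H)$ and call $\pm\varepsilon$ the *kinks*.

### 2.2 The barrier objective

Each side of the tube has a slack variable with two constraints, $\xi\ge0$ and $\xi\ge x$. Eliminating it under a barrier $\pi_\beta$ gives
$$s_\beta(x)=\min_\xi\,\{\xi+\pi_\beta(\xi)+\pi_\beta(\xi-x)\}.$$
We put
$$\ell_\beta(r)=s_\beta(r-\varepsilon)+s_\beta(-r-\varepsilon),\qquad \psi_\beta=\ell_\beta',\qquad E_\beta(f)=\mathbb E\,\ell_\beta(y-f).$$

Until Section 5.3 we use the Exp-Barrier $\pi_\beta(c)=\beta e^{-c/\beta}$. After dropping an additive constant, $s_\beta(x)=\beta\ln(1+e^{x/\beta})$. Up to scaling, $\ell_\beta$ is the smooth ε-insensitive loss of [5], and for $\varepsilon=0$ it is the log-cosh loss. It increases with $\beta$ and satisfies $\ell_0\le\ell_\beta\le\ell_0+2\beta$. Differentiation gives
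$$|\ell_\beta'|\le1,\qquad 0<\ell_\beta''\le\frac1{2\beta},\qquad|\ell_\beta'''|\le\frac{\ell_\beta''}{\beta}. \tag{2}$$

### 2.3 The algorithm

A *schedule* is a pair of sequences $\beta_k,\delta_k\in(0,1)$ such that $\delta_k$ is non-increasing and $\beta_{k+1}\le q\beta_k$ for some $q<1$. The schedule of [13] is $\beta_{k+1}=\beta_k^p$, $\delta_k=\beta_k$, with $p>1$.

> **Algorithm 1** (ε-Boost with a general schedule)
>
> Set $f_0=0$ and $k=1$. For $t=1,2,\dots$:
>
> 1. Compute the weights $w=\psi_{\beta_k}(y-f_{t-1})$.
> 2. Obtain $h_t\in\mathcal H$ from the base learner. Its *edge* is $g_t=\mathbb E[wh_t]$.
> 3. Set $a_t=\operatorname{argmin}_aE_{\beta_k}(f_{t-1}+ah_t)$ and $f_t=f_{t-1}+a_th_t$.
> 4. If $g_t<\delta_k$, increase $k$ by one.

The rounds that use $\beta_k$ form *stage* $k$. As in Corollary 5 of [13], we assume $Kg_t\ge\sup_h\mathbb E[wh]$ for a constant $K\ge1$. The base learner is *exact* if $K=1$.

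Where the formulas of [13] disagree with one another, we read them as follows. The two slacks are added, the line search minimizes, and the test uses the edge before the step, as in their convergence proof. Edges are means over the sample, in accordance with the factor $1/N$ in their objective (40).

The algorithm in [13] can also rescale the coefficients to enforce $\|\alpha\|_1\le C'$. We treat $C'=\infty$, because the gradient test is unsuitable when this bound is active. For example, take labels $(0,0,1)$, $\mathcal H=\{\pm1\}$, $\varepsilon=0$, $C'=0.05$ and $\beta_1=0.1$. At every feasible constant $f$, the edge
$$\tfrac13\big(\tanh(5-5f)-2\tanh(5f)\big)$$
exceeds $0.16$. So $\beta$ is never lowered and the output stays at $0.05$, although the unique solution is $0$. Theorem 4 of [13] therefore needs a different test in the active case.

## 3 The Gain of a Line Search

Let $r_t=y-f_t$. For round $t$ with parameter $\beta$, put $\varphi_t(x)=E_\beta(f_{t-1}+xh_t)$. The *gain* of the round is $D_t=\varphi_t(0)-\varphi_t(a_t)$. Since $\varphi_t'(0)=-g_t$ and $\varphi_t'(a_t)=0$,
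$$g_t=\int_0^{a_t}\varphi_t''(x)\,dx,\qquad D_t=\int_0^{a_t}x\,\varphi_t''(x)\,dx. \tag{3}$$
By (1) and (2),
$$\varphi_t''(x')\le e^{|x-x'|/\beta}\varphi_t''(x). \tag{4}$$

Neither a step nor a decrease of $\beta$ raises the objective. With $V=\sup|y|+2$ we thus have $\sum_tD_t\le V$ and $\mathbb E|r_t|\le V+\varepsilon$. From $\kappa a_t\le\mathbb E|r_{t-1}-r_t|$ we get
$$0\le a_t\le A:=2(V+\varepsilon)/\kappa.$$

### 3.1 One round and two rounds

**Lemma 1.** *Let $m=\min(a_t,\beta)$. Then $D_t\ge\beta g_t^2$ and $D_t\ge\varphi_t(0)-\varphi_t(m)\ge g_tm/6$.*

*Proof.* For the first claim, evaluate $\varphi_t(x)\le\varphi_t(0)-g_tx+x^2/(4\beta)$ at $x=2\beta g_t$. For the second, write
$$\varphi_t(0)-\varphi_t(m)=\int_0^mx\varphi_t''+m\int_m^{a_t}\varphi_t''.$$
By (4), $\varphi_t''$ varies by a factor of at most $e$ on $[0,m]$. So the first integral is at least $\frac m{2e}\int_0^m\varphi_t''$. Now use (3). □

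A long step can have a small gain only if it ends where the curvature is small. The next step then travels some distance before its slope flattens. This yields an extra logarithm.

**Lemma 2.** *There is $\beta_*=\beta_*(\kappa)>0$ such that, if rounds $t$ and $t+1$ use the same $\beta\le\beta_*$, then*
$$D_t+D_{t+1}\ge\frac{\lambda(\beta)}{8A}\,a_t\min(g_t,g_{t+1}).$$

*Proof.* Write $\lambda=\lambda(\beta)$ and $G=\min(g_t,g_{t+1})$, and assume $G>0$. If $a_t\le\sqrt\beta$, then $\min(a_t,\beta)\ge a_t\sqrt\beta\ge a_t\lambda$, and Lemma 1 suffices.

Let $a_t>\sqrt\beta$, and take $\beta_*\le1/4$. It is enough to show $D_t+D_{t+1}\ge\lambda G/8$, so assume $D_t\le\lambda G$. Restricting the second integral in (3) to $[a_t-\beta,a_t]$ gives
$$D_t\ge\beta^{3/2}\varphi_t''(a_t)/(2e).$$
By (1), $\varphi_t''(a_t)\ge\kappa^2\,\mathbb E\ell_\beta''(r_t)\ge\kappa^2\varphi_{t+1}''(0)$. For $\beta_*$ small enough, therefore,
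$$\beta\varphi_{t+1}''(0)\le2e\kappa^{-2}\sqrt\beta\,\ln(1/\beta)\,G\le\beta^{1/4}G/2.$$
For $0\le x\le\lambda/4$, inequality (4) now gives
$$\varphi_{t+1}'(x)\le-G+\beta\varphi_{t+1}''(0)e^{x/\beta}\le-G/2.$$
Hence $D_{t+1}\ge\lambda G/8$. □

### 3.2 Growth of the coefficients

Fix $f^*$ with $\|f^*\|_1\le B$, and fix $\Delta>0$. Put $S_t=A+B+\sum_{s\le t}a_s$. Call round $t$, with parameter $\beta$, *unfinished* if $E_\beta(f_{t-1})\ge E_\beta(f^*)+\Delta$. By convexity,
$$E_\beta(f_{t-1})-E_\beta(f^*)\le\mathbb E[w(f^*-f_{t-1})]\le Kg_tS_{t-1}.$$
So every unfinished round satisfies
$$g_t\ge\frac{\Delta}{KS_{t-1}}. \tag{5}$$

**Lemma 3.** *If rounds $i+1,\dots,j$ are unfinished and use the same $\beta\le\beta_*$, then*
$$\lambda(\beta)\ln\frac{S_j}{2S_i}\le\frac{32AK}{\Delta}\sum_{t=i+1}^jD_t.$$

*Proof.* Since $a_t\le S_{t-1}$, we have $S_t\le2S_{t-1}$ and $\ln(S_t/S_{t-1})\le2a_t/S_t$. For $i<t<j$, Lemma 2 and (5) give
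$$D_t+D_{t+1}\ge\frac{\lambda(\beta)\Delta}{16AK}\ln\frac{S_t}{S_{t-1}}.$$
Sum over these $t$ and use $S_{j-1}\ge S_j/2$. □

## 4 A Slow Run

We now construct a run with steps of constant length, edges of order $1/t$, and gains of order $\lambda(\beta)/t$. Most residuals oscillate far from the kinks. In round $t$, a fraction of order $1/t$ of them receives a new random sign, which keeps all edges small. These sign changes gain little, because kinks are crossed only at the very beginning of a step.

In this section $\varepsilon\in\{0,1\}$. It is convenient to number the rounds $t_0+1,\dots,t_0+T$, starting from $f_{t_0}=0$.

**Proposition 4.** *For every $\kappa\in(0,1)$ there are an integer $t_0\ge100$ and a constant $c_0>0$ with the following property. Let $2\le T\le\infty$, and let $\theta_t>0$ be non-increasing with*
$$\sum_{t=t_0}^{t_0+T}\frac{\theta_t}{t}\le c_0. \tag{6}$$
*Suppose the parameter $\beta$ of round $t$ is a function of the earlier edges, and satisfies $\beta\le1/e$ and $\lambda(\beta)\le\theta_t$ whenever $g_s\le t_0/s$ in all earlier rounds $s$.*

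*Then there is a problem with the following properties.*

- *There are at most $2T+4$ hypotheses (countably many if $T=\infty$).*
- *The label $y$ is a combination of two hypotheses, with $|y|\le5$ and $\|y\|_1\le2t_0$.*
- *The exact base learner meets no ties. In all $T$ rounds, $a_t\le2$ and $R(f_t)\ge1$.*
- *If $T<\infty$, then $P$ is uniform on $O_\kappa(T^2\ln T)$ points.*

Choose $\eta\in(0,1/10]$ with $(1-2\eta)/(1+2\eta)\ge\kappa$. We will choose, in this order, a large integer $L$, a large even $t_0\ge100L^2$, and a small $c_0$. **All constants in $O(\cdot)$ in this section are absolute.** In particular, they do not depend on $L$.

### 4.1 The underlying process

At each time $t$, a particle has a level $z_t\ge0$ and a sign $\sigma_t$. Its levels are concatenated from the pieces in Table 1. A superscript $\pm$ is a *mark*. It does not alter the level, but gives the direction of a small displacement to be added later.

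*Table 1: The pieces of a path.*

| Piece | $\varepsilon=0$ | $\varepsilon=1$ |
|---|---|---|
| rest | $(1,2)$ or $(3,2)$ | $(2,3)$ or $(4,3)$ |
| descent | $(1,0^+)$ | $(2,1^+,0)$ |
| excursion I | $(1,0^+)$ | $(1^-,2,1^+,0)$ |
| excursion II | $(1+\eta,\eta,1,0^+)$ | $(1^-,2+\eta,1+\eta,2,1^+,0)$ |
| ascent | $(1,2)$ | $(1^-,2,3)$ |

A *tour* consists of a descent, $L$ excursions I, $L$ excursions II, and an ascent. Its length is even and at most $16L$.

The particle starts at level $\varepsilon+2$ with a fair sign, at time $t_0/2$ or $t_0/2+1$ with equal probability. The starting time and the last time of each rest or tour are *decision times*. At a decision time $t$, the particle chooses a tour with probability $2/t$. Otherwise it chooses one of the two rests by a fair coin. The chosen sequence occupies the times $t+1,t+2,\dots$.

An independent fair sign is drawn at the first position of every excursion and every ascent. At all other times the sign is kept. Note that the level just before a new draw is always $0$.

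Let $\nu_t\in\{0,\pm1\}$ be the mark at time $t$. Let $\omega_t=1$ if $z_t>\varepsilon$ or $\nu_t=1$, and $\omega_t=0$ otherwise. Define
$$Z_t=\sigma_tz_t,\qquad M_t=\sigma_t\nu_t,\qquad W_t=\sigma_t\omega_t,\qquad Q_t=\sigma_t\mathbf 1\{t\text{ lies in a rest}\}.$$

**Lemma 5.** *There is a function $\mu$ on $\mathbb Z$ with $\mu(0)=0$, $\mu(1)=2+2\varepsilon+\eta$ and $|\mu(j)|\le\mu(1)-\eta$ for $j\ne1$, such that for all $s,t\ge t_0$:*

- *(a) $\mathbb E[W_t(Z_{s-1}-Z_s)]=(L\mu(s-t)+O(1))/t$;*
- *(b) $\mathbb E[W_tM_s]=O(L/t)$;*
- *(c) $\mathbb E[W_tQ_s]=O(s/t)$ and $\mathbb E[W_tZ_s]=O(s/t)$;*
- *(d) $\mathbb E[W_t(Q_{s-1}-Q_s)]=O(1/t)$;*
- *(e) $P(Q_t=0)=O(L/t)$ and $\mathbb E\ell_0(Z_t)=2+O(L/t)$.*

*Proof.* Let $p_t$ be the probability that a tour is chosen at time $t$. Decision times have the parity of the starting time, so $p_t\le1/t$. The particle is therefore on a tour at time $t$ with probability $O(L/t)$. During a rest, the mean of $\ell_0(Z_t)$ is $2$. This proves (e).

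Every time of the right parity outside a tour is a decision time. Hence
$$p_t=1/t+O(L/t^2)\qquad(t\ge t_0/2+2). \tag{7}$$

Write $s\sim t$ if $\sigma_s$ and $\sigma_t$ come from the same draw. We claim that, given the path up to time $s$, the probability of $s\sim t$ is $O(s/t)$. This is trivial for $t\le s+12$, so let $t>s+12$. Within six steps of $s$, either the sign is redrawn or a decision time $i$ is reached. In the second case, $s\sim t$ requires that no tour be chosen at $i,i+2,\dots,i'$, where $i'\in\{t-5,t-4\}$. This has probability
$$\Big(1-\frac2i\Big)\Big(1-\frac2{i+2}\Big)\cdots\Big(1-\frac2{i'}\Big)=\frac{i-2}{i'}=O(s/t),$$
which proves the claim.

Now let $X=O(1)$ be determined by the unsigned path up to time $s$, including its division into pieces. Averaging over the signs gives
$$\mathbb E[W_t\sigma_sX]=\mathbb E[\omega_tX\,\mathbf 1\{s\sim t\}]=O\big(P(X\ne0)\,s/t\big). \tag{8}$$
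This proves (c). It proves (b) because marks occur only on tours. It proves (d) because $Q_{s-1}-Q_s$ has the form $\sigma_sX$ and vanishes unless a tour is chosen or ends at time $s-1$, an event of probability $O(1/s)$.

For (a), note that $Z_{s-1}-Z_s=\sigma_s(z_{s-1}-z_s)$. We split the expectation according to the piece containing $s$.

- A rest contributes $0$, since its coin reverses $z_{s-1}-z_s$ and affects neither $W_t$ nor $\sigma_s$.
- Descents and ascents have probability $O(1/s)$ and contribute $O(1/t)$ by (8).
- An excursion contributes only if it also contains $t$.

The probability that $t$ is the $i$-th position of an excursion of a given type is a sum of $L$ numbers $p_{t-O(L)}$. By (7) it equals $L/t+O(L^2/t^2)=(L+O(1))/t$. So (a) holds with
$$\mu(j)=\sum_{\text{types I, II}}\ \sum_i\omega_i\,(z_{i+j-1}-z_{i+j}).$$
Here $i$ runs over the positions of the excursion, and its levels are extended by zero on both sides. The inner sums telescope. They give $\mu(j)=0$ for $|j|>4$, and otherwise the following values.

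| $j$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|---|
| $\varepsilon=0$ | $0$ | $-1-\eta$ | $-\eta$ | $-2$ | $0$ | $2+\eta$ | $\eta$ | $1$ | $0$ |
| $\varepsilon=1$ | $-1$ | $-2-\eta$ | $-2-\eta$ | $-4$ | $0$ | $4+\eta$ | $2+\eta$ | $2$ | $1$ |

These have the stated properties. □

### 4.2 Proof of Proposition 4

*The measure.* For $T=\infty$, let $P$ be the law of the path together with an independent fair sign $\zeta$.

For finite $T$, Lemma 5 with $s,t\le t_0+T$ concerns $O(T^2)$ uniformly bounded variables. By Hoeffding's inequality and a union bound, there is a list of $O((t_0+T)^2\ln T)$ paths on which all their averages are within $1/(t_0+T)$ of their means. Take each path twice, with $\zeta=1$ and $\zeta=-1$, and let $P$ be uniform. Lemma 5 remains true in this range, with absolute constants.

*The planned residuals.* We will choose numbers $b_t\in[-\eta,\eta]$, with $b_{t_0}=0$, and set
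$$r_t=Z_t+\theta_tM_t+b_tQ_t,\qquad v_t=r_{t-1}-r_t.$$
By (6) and monotonicity, $\theta_t\le c_0t_0$ and $\theta_t\ln(t/t_0)\le c_0$. For small $c_0$ we therefore have
$$L\theta_t\le1,\qquad\theta_t\ln t\le\eta/3. \tag{9}$$
Table 1 shows that $1-2\eta\le|v_t|\le1+2\eta$ and $\ell_0'(r_t)=W_t$.

At distance $d$ from the kinks, $|\psi_\beta-\ell_0'|\le2e^{-d/\beta}$. Marked positions have $d=\theta_t$, and all others have $d\ge\eta$. Suppose $\beta\le1/e$ and $\lambda(\beta)\le\theta_t$. Then $e^{-\theta_t/\beta}\le\beta\le\theta_t$, and $e^{-\eta/\beta}\le t^{-3}$ by (9). Lemma 5(e) gives
$$\mathbb E|\psi_\beta(r_t)-W_t|=O(L\theta_t/t+t^{-3})=O(1/t). \tag{10}$$

Next, decompose
$$v_s=(Z_{s-1}-Z_s)+(\theta_{s-1}M_{s-1}-\theta_sM_s)+b_{s-1}(Q_{s-1}-Q_s)+(b_{s-1}-b_s)Q_s.$$
For the same $\beta$, Lemma 5(a), (b), (d), together with (9) and (10), yields
$$\mathbb E[\psi_\beta(r_t)v_s]=\frac{L\mu(s-t)+O(1)}t+(b_{s-1}-b_s)\,\mathbb E[W_tQ_s]. \tag{11}$$
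This holds uniformly in the choice of the $b$'s.

*Making the line search exact.* Put $h_t=v_t/(1+2\eta)$. Let $\beta$ be the parameter that the earlier planned edges assign to round $t$, and define the planned edge $g_t=\mathbb E[\psi_\beta(r_{t-1})h_t]$. We choose $b_t$ inductively so that, for an absolute constant $C_1$,
$$\mathbb E[\psi_\beta(r_t)v_t]=0,\qquad|b_t-b_{t-1}|\le C_1/t,\qquad g_t\le t_0/t,\qquad|b_t|\le\eta/2. \tag{12}$$

Assume (12) in all earlier rounds. Then $\beta\le1/e$ and $\lambda(\beta)\le\theta_t\le\theta_{t-1}$. So (10) and (11) apply at both times $t-1$ and $t$. With $s=t$, (11) reads
$$\mathbb E[\psi_\beta(r_t)v_t]=(b_{t-1}-b_t)P(Q_t\ne0)+O(1/t).$$
For large $t_0$ we have $P(Q_t\neq0)\ge1/2$. The left side is continuous in $b_t$. For a suitable absolute $C_1$, it has opposite signs at $b_t=b_{t-1}\pm C_1/t$. Both values lie in $[-\eta,\eta]$ once $t_0\ge2C_1/\eta$. We take $b_t$ to be a zero between them.

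By (11) at time $t-1$ and Lemma 5(c), $g_t=O(L/t)$. This is at most $t_0/t$ for large $t_0$.

It remains to bound $b_t$. The segment from $r_{t-1}$ to $r_t$ meets a kink only if position $t-1$ is marked. In that case it meets at most one, at distance $\theta_{t-1}$ from its start. Thus
$$|\ell_0(r_{t-1})-\ell_0(r_t)-W_tv_t|\le2\theta_{t-1}|M_{t-1}|.$$
By the choice of $b_t$, we have $\mathbb E[W_tv_t]=\mathbb E[(W_t-\psi_\beta(r_t))v_t]$. The first bound in (10) now gives
$$|\mathbb E\ell_0(r_{t-1})-\mathbb E\ell_0(r_t)|=O\Big(\frac{L\theta_{t-1}}{t-1}+t^{-3}\Big).$$
The same holds in all earlier rounds. Summing and using (6),
$$|\mathbb E\ell_0(r_t)-\mathbb E\ell_0(r_{t_0})|=O(Lc_0+t_0^{-2}).$$
On the other hand, Lemma 5(e) and the definition of $r_t$ give
$$\mathbb E\ell_0(r_t)=2+b_t+O(L/t),$$
and likewise at time $t_0$. Hence $|b_t|=O(Lc_0+L/t_0)$, which is at most $\eta/2$ for large $t_0$ and small $c_0$. This completes the induction. It also shows $\mathbb E\ell_0(r_t)\ge1$.

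*The hypothesis class.* Let $y=r_{t_0}$ and $v^\pm=\zeta\pm y/t_0$, with $t_0\ge5/\eta$. Let $\mathcal H$ consist of the $h_t$, the two functions $v^\pm/(1+2\eta)$, and the negatives of all these. Then (1) holds and $|y|\le5$. Since $y=t_0(v^+-v^-)/2$, we have $\|y\|_1\le2t_0$.

*The algorithm follows the plan.* Suppose it has done so up to time $t$, and let $\beta$ be its parameter in round $t+1$. By (11), (12) and Lemma 5(c), every round $s$, past or future, satisfies
$$\mathbb E[\psi_\beta(r_t)v_s]=\frac{L\mu(s-t)+O(1)}t.$$
Since $\zeta$ is independent of the path, (10) and Lemma 5(b), (c) give $\mathbb E[\psi_\beta(r_t)v^\pm]=O(1/t)$.

Choose $L$ so that $L\eta$ exceeds twice the absolute constants in these two estimates. By the properties of $\mu$, the hypothesis $h_{t+1}$ then has strictly the largest edge. The function $\varphi_{t+1}$ is strictly convex, and by (12) its derivative vanishes at $1+2\eta$. So $a_{t+1}=1+2\eta$, and the next residual is $r_{t+1}$. □

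### 4.3 Scaling

Multiplying $y$, $\varepsilon$ and all barrier parameters by $u>0$ leaves weights and edges unchanged. It multiplies steps and risks by $u$. We may therefore apply Proposition 4 to the parameters $\beta/u$ and scale back. The resulting problem has tube size $0$ or $u$, as we prefer, and $R(f_t)\ge u$.

## 5 Convergence

### 5.1 A fixed barrier parameter

A *$(B,\Delta)$-task* is a problem with $|y|\le B$, together with a function $f^*$ with $\|f^*\|_1\le B$. It is *solved* once $E_\beta(f_t)<E_\beta(f^*)+\Delta$.

**Theorem 6.** *Fix $\kappa\in(0,1]$ and $\varepsilon\ge0$, and run Algorithm 1 with a fixed, sufficiently small $\beta$.*

*(i) For all $B,\Delta,K$ there is a constant $C$, independent of $\beta$, such that every $(B,\Delta)$-task is solved within $\exp(C/\lambda(\beta))$ rounds.*

*(ii) If $\kappa<1$, there are $B,\Delta,c>0$, independent of $\beta$, such that some $(B,\Delta)$-task needs at least $\exp(c/\lambda(\beta))$ rounds with the exact base learner. Its sample and hypothesis class are finite, of sizes polynomial in this lower bound.*

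*Proof.* (i) Suppose the first $T$ rounds are unfinished. Lemma 3 gives
$$S_T\le2(A+B)\exp\Big(\frac{32AKV}{\Delta\lambda(\beta)}\Big).$$
Lemma 1 and (5) give $T\le VK^2S_T^2/(\beta\Delta^2)$. The claim follows because $\ln(1/\beta)\le1/\lambda(\beta)$.

(ii) Let $u=\varepsilon$ if $\varepsilon>0$, and $u=1$ otherwise. Apply Proposition 4 and Section 4.3 with
$$\theta_t=\lambda(\beta/u),\qquad T=\lfloor\exp(c_0/\lambda(\beta/u))\rfloor-t_0.$$
For $T$ rounds we have $E_\beta(f_t)\ge R(f_t)\ge u$, whereas $E_\beta(y)\le2\beta$. Take $f^*=y$, $B=2t_0u$ and $\Delta=u/2$. □

### 5.2 A decreasing barrier parameter

**Theorem 7.** *Fix a schedule, and let $\Sigma=\sum_k\lambda(\beta_k)\ln(1/\delta_k)$.*

*(i) If $\Sigma=\infty$, then $R(f_t)\to R^*$ on every problem, for all $\kappa\in(0,1]$ and $K\ge1$.*

*(ii) If $\Sigma<\infty$, then for every $\kappa\in(0,1)$ there is a problem with countable $\mathcal H$ and $y\in\operatorname{lin}(\mathcal H)$ on which the exact base learner gives $\inf_tR(f_t)>0=R^*$. The tube size can be $0$ or any sufficiently large number.*

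*Proof.* Write $\lambda_k=\lambda(\beta_k)$. The function $\lambda$ increases on $(0,1/e)$, and $\lambda(q\beta)/\lambda(\beta)\to q$ as $\beta\to0$. So there is $q'<1$ with $\lambda_{k+1}\le q'\lambda_k$ for large $k$.

(i) Every round that does not end stage $k$ gains at least $\beta_k\delta_k^2$ by Lemma 1. Hence stage $k$ has a last round $\tau_k$, and the barrier parameter tends to zero. The objective is non-increasing and within $2\beta$ of the risk, so $R(f_t)$ converges.

Suppose the limit exceeds $R^*$. Then there are $f^*$ and $\Delta>0$ for which all late rounds are unfinished. Put $x_k=\ln S_{\tau_k}$. Apply Lemma 3 to each late stage. Since $\sum_tD_t$ and $\sum_k\lambda_k$ are finite,
$$\sum_k\lambda_k(x_k-x_{k-1})<\infty.$$
For large $j$ we have $\sum_{k\ge j}\lambda_k\le\lambda_j/(1-q')$. Exchanging the order of summation therefore gives $\sum_k\lambda_kx_k<\infty$.

But $g_{\tau_k}<\delta_k$, so (5) gives $x_k\ge\ln(1/\delta_k)+\ln(\Delta/K)$ for large $k$. Thus $\Sigma<\infty$, a contradiction.

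(ii) Number the rounds as in Section 4, and put $n_k=t_0/\delta_k+k$. We claim that a round $t$ of stage $k$ satisfies $t\le n_k$, provided all earlier edges satisfy $g_s\le t_0/s$. If $t$ is not the first round of its stage, then $\delta_k\le g_{t-1}\le t_0/(t-1)$, which gives the claim. If it is the first, then either $t=t_0+1\le n_1$, or $t\le n_{k-1}+1\le n_k$ by induction.

For $u\ge e\beta_1$, let $\theta_t=\lambda(\beta_k/u)$, where $k$ is the least index with $t\le n_k$. By the claim, the scaled parameter $\beta/u$ of round $t$ satisfies $\lambda(\beta/u)\le\theta_t$ under the same proviso. Moreover,
$$\sum_{t\ge t_0}\frac{\theta_t}t\le\sum_k\lambda(\beta_k/u)\ln n_k=\frac1u\sum_k(\lambda_k+\beta_k\ln u)\ln n_k. \tag{13}$$
We have $\ln n_k\le\ln t_0+\ln(1/\delta_k)+\ln(1+k)$ and $\beta_k\le\lambda_k/\ln(1/\beta_1)$. Since $\Sigma<\infty$, the right side of (13) is finite and tends to zero as $u\to\infty$. For large $u$ it is at most $c_0$. Proposition 4 with $T=\infty$ and Section 4.3 finish the proof. □

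For example, $\delta_k=\exp(-1/\lambda(\beta_k))$ is sufficient when $\beta_1\le1/e$. The choice $\delta_k=\exp(-\beta_k^{-\gamma})$ is insufficient for every $\gamma\in(0,1)$.

**Corollary 8.** *Use the schedule $\beta_{k+1}=\beta_k^p$, $\delta_k=\beta_k$ of [13], with $p>1$, and let $\kappa\in(0,1)$. Let either $\varepsilon=0$ and $\beta_1\in(0,1)$ be arbitrary, or $\varepsilon>0$ and $\beta_1$ be sufficiently small. With the exact base learner, the following hold.*

*(i) Algorithm 1 fails to converge to $R^*$ on some problem with infinite $\mathcal X$ and countable $\mathcal H$.*

*(ii) There are $B,c>0$ such that for every $T\ge2$ some problem with $O(T^2\ln T)$ examples and at most $2T+4$ hypotheses has $|y|\le B$, $\|y\|_1\le B$, and $R(f_t)\ge c$ for all $t\le T$.*

*Proof.* If $\varepsilon=0$, choose $u$ large in (13). If $\varepsilon>0$, choose $u=\varepsilon$. The middle sum in (13) is then at most a constant times $\sum_kk\sqrt{\beta_k}$, which tends to zero with $\beta_1$. In both cases, apply Proposition 4 with infinite and with finite $T$. □

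The steps in these runs are at most $2u$. So (ii) also holds under any coefficient bound $C'\ge2uT$, since that bound is never exceeded.

### 5.3 Another barrier, or shorter steps

The slow behavior requires both the Exp-Barrier and long steps. We consider two changes:

- **(L)** Use the Log-Barrier $\pi_\beta(c)=-\beta\ln c$ with parameters at most $1/8$, and keep the exact line search.
- **(S)** Keep the Exp-Barrier, and replace the step $a_t$ by $\min(a_t,\beta)$.

That short steps help is well known [14, 2]. We include (S) for comparison.

**Theorem 9.** *Fix $\kappa\in(0,1]$, $\varepsilon$, $K$, $B$ and $\Delta$. With fixed $\beta$, every $(B,\Delta)$-task is solved in $O(\beta^{-5})$ rounds by (L) and in $O(\beta^{-1})$ rounds by (S). With a schedule, $R(f_t)\to R^*$ on every problem, provided $\delta_k\le\beta_k^2$ for (L), or $\delta_k\to0$ for (S).*

*Proof.* Constants $c,C>0$ may change from line to line, but do not depend on $t$ or on the current $\beta$.

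*Variant (S).* Let $a_t$ and $D_t$ refer to the step actually taken. Lemma 1 and $g_t\le1$ give $D_t\ge\beta g_t^2/6$, so every stage ends. In an unfinished round with $a_t\le\beta$, Lemma 1 and (5) give
$$S_t\le S_{t-1}(1+6KD_t/\Delta). \tag{14}$$
Under (S) all steps are this short. Along consecutive unfinished rounds, $S_t$ is therefore bounded, and $g_t\ge c$ by (5). For fixed $\beta$ this allows only $O(1/\beta)$ such rounds. If $\delta_k\to0$, it shows that the late rounds cannot all be unfinished. Convergence follows as in Theorem 7(i).

*Variant (L): properties of the loss.* Let $\xi$ be the minimizer defining $s_\beta(x)$, and put $\bar\xi=\xi-x$. Then $1/\xi+1/\bar\xi=1/\beta$, which implies
$$2\beta\le\max(\xi,\bar\xi)\le2\beta+|x|,\qquad s_\beta'=\frac{\beta}{\bar\xi},\qquad s_\beta''=\frac{\beta}{\xi^2+\bar\xi^2}.$$
Since $0<d\xi/dx<1$, we get $|s_\beta'''|/s_\beta''\le2/\max(\xi,\bar\xi)\le1/\beta$. So (2) and Lemma 1 remain valid.

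Write $x_+=\max(0,x)$. Using $\ln\xi\le\xi$, the trial point $x_++\beta$, and $\partial_\beta s_\beta=-\ln\xi-\ln\bar\xi$, we obtain
$$-2\beta(2\beta+|x|)\le s_\beta(x)-x_+\le\beta+2\lambda(\beta),\qquad-\partial_\beta s_\beta(x)\le2(2\beta+|x|). \tag{15}$$
Hence $\Phi=E_\beta(f)+2\varepsilon+2$ is at least $1+\mathbb E|y-f|/2$. Passing from $\beta_k$ to $\beta_{k+1}$ raises $\Phi$ by at most $C(\beta_k-\beta_{k+1})\Phi$.

It follows that $\Phi$ is bounded and that its increases are summable. So $\Phi$ converges, $\sum_tD_t\le C$, $\mathbb E|r_t|\le C$ and $a_t\le C$. We let $A$ in the definition of $S_t$ be this last bound. Under a schedule every stage ends, and by (15) the objective and the risk have the same limit.

*Variant (L): growth of the coefficients.* We have $s_\beta''(x)\ge\beta/(2(2\beta+|x|)^2)$. By (1) and Jensen's inequality, $\varphi_t''\ge c\beta$ on $[0,a_t]$. By (3), a step $a_t>\beta$ therefore satisfies $a_t\le CD_t/\beta^2$.

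Let $\beta_{(s)}$ be the parameter of round $s$, and suppose rounds $i+1,\dots,t$ are unfinished. Combining the last bound with (14) gives
$$S_t\le C\Big(S_i+\sum_{s=i+1}^t\frac{D_s}{\beta_{(s)}^2}\Big).$$
For fixed $\beta$ this is $O(\beta^{-2})$. Lemma 1 and (5) then allow only $O(\beta^{-5})$ unfinished rounds.

Under a schedule, suppose all late rounds are unfinished. Dominated convergence gives $\beta_{(t)}^2S_t\to0$. But by (5), the last round of each late stage $k$ has $S_t\ge\Delta/(K\delta_k)\ge\Delta/(K\beta_k^2)$. This contradiction proves $R(f_t)\to R^*$. □

## 6 Conclusion

For hypotheses satisfying (1) with $\kappa<1$ and coefficients without a norm bound, we have determined how accurately ε-Boost must solve its subproblems to converge on all problems. With the Exp-Barrier and exact line search, no polynomial tolerance is enough, and a single subproblem can take $\exp(\Theta(1/\lambda(\beta)))$ rounds. The Log-Barrier removes both effects, as does a cap on the step.

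Our lower bounds are worst-case constructions whose size grows with the number of rounds. It remains open whether they hold for exactly binary hypotheses, and whether similar behavior occurs for common classes such as trees or radial basis functions.
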